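# The complexity of all-subgraph kernels that resolve the degree sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized kernel comparing all induced subgraphs of two graphs is an overlap of quantum states, so one may hope to estimate it on a quantum computer. The known quantum algorithm is efficient when the feature recorded for each subgraph takes polynomially many values, but classical sampling is then efficient too. We study richer features, namely all isomorphism invariants that determine the degree sequence. For each of them, it is NP-hard to decide whether the cosine-normalized kernel is almost 0 or almost 1. With square-root normalization, the problem is hard for SZK$_L$, statistical zero knowledge with logarithmic-space verifier and simulator. It is SZK$_L$-complete when the feature is the degree sequence or the isomorphism type. The main tool is a universality theorem: a random induced subgraph of a suitable graph is statistically equivalent, up to any inverse-polynomial error, to a Poisson number of samples from any given branching-program sampler. Assuming that quadratic residuosity is classically hard, we also construct a graph classification task on which the square-root kernel gives a superpolynomial quantum advantage.

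## Introduction

The most informative way to compare two graphs through their parts is to compare all of their subgraphs. Gärtner, Flach and Wrobel showed that evaluating such a kernel exactly is NP-hard [1]. Their result does not address the number that a quantum kernel method needs, which is a normalized kernel up to an additive error.

Kishi, Satoh, Raymond, Yamamoto and Sakakibara [2] proposed to obtain this number by superposition. They compute a feature of every induced subgraph in parallel and then remove the register that names the subgraph. The removal is efficient when the feature has polynomially many values. Their richest feature records the numbers of vertices, of edges, and of vertices of degree 1, 2 and 3. In this regime a classical computer can also learn the whole feature distribution in polynomial time.

A superpolynomial advantage therefore requires a richer feature, such as the full degree sequence or the subgraph itself up to isomorphism. Index removal is exponentially hard for black-box functions [3], and removing it for arbitrary circuits would put statistical zero knowledge in BQP [4]. Neither fact applies to a fixed graph feature, because the input is then only a graph.

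In this study, we determine the complexity of the kernel for these two features, and our lower bounds cover every feature between them. The answer depends on the normalization. The kernel of [2] becomes NP-hard to approximate. Its square-root version becomes complete for SZK$_L$. Dvir, Gutfreund, Rothblum and Vadhan introduced this class and proposed the search for combinatorial complete problems [5]. The one we obtain is a noisy form of graph isomorphism: do two given graphs look alike after a random half of their vertices is deleted?

Random vertex deletion has been studied for the number of samples needed to reconstruct a graph [6] or its degree sequence [7]. We show that it can also carry out a computation and hide the intermediate steps. The construction combines Barrington's permutation programs [8], graph coverings [9], and an idea underlying Kilian's randomization of such programs [10]. Graph gadgets have been used to encode computations in exact isomorphism [11]. Here the input bits must in addition be generated by the deletions, and we achieve this with subcritical percolation. The learning separation that follows is modeled on that of Liu, Arunachalam and Temme [12].

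## Results

### Kernels and encodings

An *encoding* $E$ assigns a value to every graph, with equal values on isomorphic graphs. We call it *degree-resolving* if $E(H)$ determines the multiset of degrees of $H$. The coarsest example is the degree sequence $E_{\rm deg}$, obtained by continuing the feature of [2] to all degrees. The finest is the isomorphism type $E_{\rm iso}$.

Throughout, $S$ is a uniformly random set of vertices. Let
$$f_G(y)=\#\{S: E(G[S])=y\},$$
and let $P_G=2^{-|V(G)|}f_G$ be the law of $E(G[S])$. The two natural feature states are
$$|G\rangle=\frac{1}{\|f_G\|}\sum_y f_G(y)|y\rangle,\qquad |\sqrt G\rangle=\sum_y\sqrt{P_G(y)}\,|y\rangle ,$$
where $\|\cdot\|$ is the Euclidean norm. Their overlaps are the *cosine kernel* and the *square-root kernel*:
$$K_E(G,G')=\frac{\langle f_G,f_{G'}\rangle}{\|f_G\|\,\|f_{G'}\|},\qquad B_E(G,G')=B(P_G,P_{G'}).$$
Here $B(P,Q)=\sum_y\sqrt{P(y)Q(y)}$ is the Bhattacharyya coefficient. The kernel called $K_{\rm BH}$ in [2] is $K_E$.

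Applying the same random map to $P$ and $Q$ cannot decrease $B$. The total variation distance satisfies
$$1-B(P,Q)\le d_{\rm TV}(P,Q)\le\sqrt{2(1-B(P,Q))}.\tag{1}$$
All proofs are given in the Supplementary Information, and complexity classes are classes of promise problems.

### Hardness of the cosine kernel

**Theorem 1.** *Let $E$ be degree-resolving. It is NP-hard to distinguish*
$$K_E(G,G')\ge 1-2^{-N^{1/8}}\quad\text{from}\quad K_E(G,G')\le 2^{-N^{1/8}},$$
*even when $G$ is a bipartite graph on $N$ vertices and $G'$ is an induced subgraph of $G$.*

*If equality of $E$-values is in NP, as it is for $E_{\rm deg}$ and $E_{\rm iso}$, then $K_E$ can be estimated to inverse-polynomial additive error in $\mathrm{BPP}^{\rm NP}$. For such $E$, a polynomial-time quantum algorithm estimates $K_E$ within $1/3$ on all inputs if and only if $\mathrm{NP}\subseteq\mathrm{BQP}$.*

By the swap test, preparing $|G\rangle$ for all graphs in polynomial time, to a small constant error, would imply $\mathrm{NP}\subseteq\mathrm{BQP}$. This applies to every method of removing the index.

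### Universality of random induced subgraphs

A *sampler* is a function $F(a,x)$ of two bit strings in which each output bit is computed by a branching program. We write $|F|$ for its description length. Every logarithmic-space function has samplers of polynomial size. The string $a$ is a parameter, and $Q_a$ denotes the law of $F(a,x)$ for uniform $x$.

**Theorem 2.** *Given $F$, $a$, a positive integer $\lambda$ and $\epsilon\in(0,1)$, one can construct a bipartite graph $G_a$ in time $\mathrm{poly}(|F|,\lambda,1/\epsilon)$ with the following properties. Let $\mathcal Y_a$ be a multiset of $\mathrm{Poisson}(\lambda)$ many independent samples from $Q_a$. There are a random map $\mathrm{Sim}$ and a polynomial-time map $\mathrm{Dec}$, neither depending on $a$, such that, in total variation distance,*

1. *$\mathrm{Sim}(\mathcal Y_a)$ is within $\epsilon$ of $E_{\rm iso}(G_a[S])$;*
2. *$\mathrm{Dec}(E_{\rm deg}(G_a[S]))$ is within $\epsilon$ of $\mathcal Y_a$.*

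*Consequently, for every degree-resolving $E$ and all $a,a'$,*
$$\Big|B_E(G_a,G_{a'})-e^{-\lambda(1-B(Q_a,Q_{a'}))}\Big|\le3\sqrt\epsilon.\tag{2}$$

Thus the degree sequence alone reveals the samples, while the entire unlabeled subgraph reveals essentially nothing else about $a$.

### Completeness of the square-root kernel

The class SZK$_L$ contains most of the natural problems known to have statistical zero-knowledge proofs, including graph isomorphism and quadratic residuosity. We use two problems that are complete for it [5]. In both, the input is a pair of distributions sampled by branching programs.

- *Statistical difference:* decide whether their distance is at least $2/3$ or at most $1/3$.
- *Entropy difference:* decide which has the larger entropy, given that the entropies differ by at least one bit.

**Theorem 3.** *Fix $0<\alpha<\beta<1$, and consider the problem of distinguishing $B_E(G,G')\le\alpha$ from $B_E(G,G')\ge\beta$.*

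1. *For every degree-resolving $E$, the problem is SZK$_L$-hard under polynomial-time many-one reductions, even on bipartite graphs.*
2. *For $E=E_{\rm deg}$ and $E=E_{\rm iso}$, it lies in SZK$_L$. Moreover, $B_E$ can be estimated to inverse-polynomial additive error in polynomial time with an oracle for entropy difference.*

For these two encodings, a quantum computer can therefore estimate $B_E$ efficiently on all graphs exactly when $\mathrm{SZK}_L\subseteq\mathrm{BQP}$. Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (see [13]), the problem in Theorem 3 is not NP-hard for them unless the polynomial hierarchy collapses.

By (1), it is also SZK$_L$-complete to decide whether the laws of the unlabeled random induced subgraphs of two graphs are at distance at least $0.9$ or at most $0.1$.

### Advantage over classical learners

Let $m$ be a public product of two random primes of equal length, both congruent to 3 modulo 4. Let $y$ be a uniform unit modulo $m$ with Jacobi symbol 1. The *quadratic residuosity assumption* states that no classical polynomial-time algorithm predicts whether $y$ is a square with non-negligible advantage.

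**Theorem 4.** *Fix $\delta\in(0,1/10)$. There are polynomial-time constructible graphs $G_y$, labeled by whether $y$ is a square modulo $m$, such that the following hold for large $m$ and every degree-resolving $E$.*

1. *$B_E(G_y,G_{y'})\ge1-\delta$ if the labels agree, and $B_E(G_y,G_{y'})\le\delta$ otherwise.*
2. *A polynomial-time quantum algorithm estimates these kernel values within $\delta$, with high probability. One labeled example thus suffices for classification.*
3. *Under the quadratic residuosity assumption, no classical polynomial-time learner, given random labeled examples, classifies a random $G_y$ with non-negligible advantage.*

The quantum algorithm here uses factoring rather than index removal.

### Toy example

Theorem 1 rests on four vertices, joined respectively to nothing, to $X$, to $X'$, and to $X\cup X'$. Count the pairs of subsets of these four vertices that agree up to exchanging vertices with equal neighborhoods. The count is $\binom84=70$ if both $X$ and $X'$ are deleted, $6^2=36$ if one is deleted, and $2^4=16$ if neither is. Since $70\cdot16<36^2$, the squared counts make $X$ and $X'$ repel each other, like adjacent vertices in an independent set problem.

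For Theorem 2, replace each vertex of a cycle by two points, and each edge by a straight or a crossed matching. The result is one long cycle if the number of crossings is odd, and two short cycles otherwise. Its isomorphism type reveals a parity and hides the individual bits. Larger permutations extend this to general samplers.

The difficulty is to let the deletions choose the bits. If each value of a bit had its own vertex, both would often survive and expose the computation on two inputs. We instead place the bits along a long path in a subcritical random graph, where alternative routes are rare.

## Discussion

With a bounded number of degree counts, all-subgraph kernels can be estimated classically in polynomial time. With all degree counts, they already have the full complexity of the kernels that compare subgraphs up to isomorphism. The two normalizations then separate: the cosine kernel is as hard as NP, while the square-root kernel captures exactly SZK$_L$.

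These are worst-case results. Our graphs are artificial, have large degrees, and have sizes given by polynomials of high degree. We prove nothing about bounded-degree graphs such as molecules, and Theorem 4 does not establish an advantage on natural data. It would be interesting to know whether Theorem 2 holds with bounded degree, or with exponentially small error at polynomial size.

## Supplementary Information

Notation is local to each construction. A *class* is an independent set of vertices that all have the same neighbors.

### Proof of Theorem 1

Logarithms are to base 2. We reduce from deciding whether a graph $H$ on $\{1,\dots,n\}$ has independence number $\alpha(H)\ge k$, where $1\le k\le n$ and $n$ is large.

Form $H^+$ by adding a vertex $0$ adjacent to all others, and let $d_i$ be the degrees in $H^+$. Put $w_0=k-\frac12$ and $w_i=1$ for $i\geq1$. For a vertex set $I$, let $w(I)$ be its weight and $e(I)$ the number of edges inside it. Then
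$$w(I)-e(I)\le\begin{cases}\alpha(H)&(0\notin I),\\ k-\frac12&(0\in I).\end{cases}\tag{3}$$

**Construction.** Set $R=n^3$, $M=4n^2R$ and $\Delta=R\log(81/70)$. The graph $G$ has the following parts and no other edges.

- For $0\le i\le n$, a class $X_i$ of size $2(n+i)M$.
- For each edge $ij$ of $H^+$, $R$ gadgets of four vertices called *probes*. These are joined respectively to $\emptyset$, $X_i$, $X_j$ and $X_i\cup X_j$.
- For each $i$, $U_i$ gadgets of two probes, joined respectively to $\emptyset$ and $X_i$. Writing $u_i=U_i\log\frac32+Rd_i\log\frac{70}{36}$, we choose the integer $U_i\in[0,4|X_i|]$ so that
$$\big|\,2|X_i|-u_i-w_i\Delta\,\big|\le1.\tag{4}$$
- Let $g$ be the number of gadgets, $b=\lceil\log g\rceil$, and $N_0$ the number of vertices so far. Put $D=16b^22^bN_0$. For $0\le s<b$, add a class $A_s$ of size $2^{s+1}D$. Number the gadgets from $0$, and join the probes of gadget $\nu$ to $A_s$ whenever bit $s$ of $\nu$ is 1.
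- A class $Y$ joined to $X_0$, with 16 times as many vertices as all other parts together.

The graph is bipartite. Since $g,N_0=O(n^7)$, it has $N=O(n^{21}\log^2n)$ vertices. Let $G'=G-X_0$.

**Weights of count vectors.** Call $X_i$, $A_s$ and $Y$ the *large classes*. There are $\kappa=n+b+2$ of them. The *count vector* $\mathbf c$ of $S$ lists the sizes $n_i$, $a_s$, $y$ of its intersections with them. Put $I=\{i:n_i>0\}$.

The vector $\mathbf c$ determines how many neighbors each probe has in $S$, which we call its degree. Let $\Phi(\mathbf c)$ be the number of ordered pairs of probe sets with the same multiset of degrees. Define
$$W(\mathbf c)=\Phi(\mathbf c)\prod_{C\text{ large}}\binom{|C|}{\mathbf c_C}^2 .$$

Call $\mathbf c$ *regular* if $y\ge|Y|/4$ and $|a_s-2^sD|\le D/(4b)$ for all $s$. In that case the probes of gadget $\nu$ have degrees in $[\nu D-D/4,\ \nu D+D/4+N_0]$. These intervals are disjoint, so $\Phi$ is a product over gadgets.

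A group of $r$ probes of equal degree contributes $\binom{2r}{r}$. Hence a two-probe gadget contributes 6 if $n_i=0$ and 4 otherwise. A four-probe gadget contributes as follows.

| $n_i=n_j=0$ | exactly one is $0$ | positive and distinct | positive and equal |
|---|---|---|---|
| 70 | 36 | 16 | 24 |

Let $\Phi_0$ be the value of this product when $I=\emptyset$, and let $e_=$ count the edges with $n_i=n_j>0$. For regular $\mathbf c$,
$$\log\Phi(\mathbf c)=\log\Phi_0-\sum_{i\in I}u_i-\Delta e(I)+e_=R\log\tfrac32.\tag{5}$$

We use Hoeffding's inequality in the form
$$\binom mr^2\le4^m\exp\!\big(-4(r-m/2)^2/m\big).\tag{6}$$
The windows $|n_i-(n+i)M|<M/2$ are disjoint for different $i$. Every edge counted by $e_=$ thus has an endpoint $i\in I$ outside its window. By (6), such an endpoint has $\binom{|X_i|}{n_i}^2\le4^{|X_i|}e^{-nR}$. It lies on at most $n$ edges, so this loss outweighs the last term of (5).

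Put $\Lambda=\log\Phi_0+2\sum_s|A_s|+2|Y|$. By (4) and (5),
$$\log W(\mathbf c)\le\Lambda+\Delta\,(w(I)-e(I))+n+1\qquad(\mathbf c\text{ regular}).\tag{7}$$
If $\mathbf c$ is irregular, (6) gives a loss of $e^{-4N_0}$ on $Y$ or on some $A_s$. The probes and the $X_i$ together contribute at most $4^{N_0}$. Hence
$$\log W(\mathbf c)\le\Lambda\qquad(\mathbf c\text{ irregular}).\tag{8}$$

**Upper bound on norms.** For a set $\mathcal C$ of count vectors, let $f[\mathcal C]$ be the part of $f_G$ contributed by sets $S$ with count vector in $\mathcal C$. Note that $f_{G'}=f[n_0=0]$.

Split $f[\mathcal C]$ according to $\mathbf c$ and the number of neighbors in $S$ of each large class. There are at most $(N+1)^{2\kappa}$ parts. Within a part, the large classes make a fixed contribution to the degree sequence. Two sets in the part with the same $E$-value therefore have the same multiset of probe degrees. So the part has squared norm at most $W(\mathbf c)$, and
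$$\|f[\mathcal C]\|^2\le(N+1)^{4\kappa}\max_{\mathbf c\in\mathcal C}W(\mathbf c).\tag{9}$$
Set $\xi=n+1+4\kappa\log(N+1)=O(n\log n)$.

**Lower bound on norms.** Let $I$ be independent in $H^+$. Let $\mathbf c$ take none of $X_i$ for $i\notin I$, and exactly half of every other large class. Then probes of equal degree have the same neighbors in $S$. All $W(\mathbf c)$ pairs of sets consequently induce isomorphic subgraphs.

Using (4), (5) and $\binom{2r}{r}\ge4^r/(2r+1)$, we obtain
$$\log\|f_G\|^2\ge\Lambda+\Delta w(I)-\xi.\tag{10}$$
The same bound holds for $f_{G'}$ if $0\notin I$.

**The gap.** Put $\zeta=2^{-\Delta/8}$. For large $n$ we have $2\xi\le\Delta/4$ and $2\zeta\le2^{-N^{1/8}}$.

Suppose $\alpha(H)\ge k$. By (3) and (7)–(10),
$$\log\|f[n_0>0]\|^2\le\Lambda+\Delta(k-\tfrac12)+\xi,\qquad\log\|f_{G'}\|^2\ge\Lambda+\Delta k-\xi.$$
Thus $\|f_G-f_{G'}\|\le\zeta\|f_{G'}\|$, and $K_E\ge1-\zeta$.

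Suppose $\alpha(H)\le k-1$. Write $f_G=p+p'$ with $p=f[\text{regular},\,n_0>0]$. Write $f_{G'}=q+q'$ with $q=f[\text{regular},\,n_0=0]$.

We have $\log\|p'\|^2\le\Lambda+\Delta(k-1)+\xi$, so (10) with $I=\{0\}$ gives $\|p'\|\le\zeta\|f_G\|$. Likewise $\log\|q'\|^2\le\Lambda+\xi$, so (10) with $I=\{1\}$ gives $\|q'\|\le\zeta\|f_{G'}\|$.

For regular $\mathbf c$, a majority of the vertices of $G[S]$ lie in $Y$ and have degree $n_0$. Therefore $\langle p,q\rangle=0$, and
$$\langle f_G,f_{G'}\rangle=\langle p,q'\rangle+\langle p',f_{G'}\rangle\le2\zeta\|f_G\|\|f_{G'}\|.$$
This proves NP-hardness.

Finally, $\langle f_G,f_{G'}\rangle$ counts the pairs $(S,S')$ with equal $E$-values, and the squared norms are counts of the same kind. If equality is in NP, approximate counting by hashing [14] estimates each within a factor $1\pm1/\mathrm{poly}$ in $\mathrm{BPP}^{\rm NP}$. That class lies in BQP if NP does. ∎

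### Lemmas for constructing $G_a$

A *switch system* is a set $\Omega$ of $k\ge3$ points together with a list $\mathcal M$ of $m$ *switches*. Each switch is a set of unordered pairs of points. Two systems are isomorphic if a bijection of the points carries one multiset of switches to the other.

Let $\mathcal T$ be the random sublist that keeps each switch independently with probability $1/2$. The *multiplicity* of a pair is the number of switches in $\mathcal T$ containing it.

**Lemma 1.** *Given a switch system and $\delta\in(0,1)$, one can construct a bipartite graph $G$ in time $\mathrm{poly}(k,m,1/\delta)$, with one distinguished vertex for each switch, so that $S$ determines $\mathcal T$ and the following hold.*

1. *The conditional law of $E_{\rm iso}(G[S])$ given $\mathcal T$ depends only on $k,m,\delta$ and the isomorphism type of $(\Omega,\mathcal T)$.*
2. *A polynomial-time algorithm, given $k,m,\delta$ and $E_{\rm deg}(G[S])$, recovers all multiplicities up to a renaming of the points, with probability at least $1-\delta$.*

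*Proof.* Put $L=\lceil(k^4(2m+1)/\delta)^2\rceil$ and $L'=kL+m$. Give each point $p$ a class $A_p$ of size $L$. For each set $\pi$ of one or two points, add a class of $4L'$ probes, joined to $A_p$ for every $p\in\pi$. For each switch, add one vertex joined to the probes of all its pairs.

Every permutation of $\Omega$ induces an automorphism of the graph without its switch vertices. This automorphism preserves the uniform law on vertex subsets, which proves (1).

For (2), let $\ell_p=|S\cap A_p|$. Consider three events:

- every $\ell_p$ lies strictly between $L/3$ and $2L/3$;
- every probe class retains more than $L'$ vertices;
- the sums $\ell_p+\ell_q$ of distinct pairs differ by more than $m$.

By Chebyshev's inequality, the first two fail with probabilities at most $9k/L$ and $k^2/L'$. For two distinct pairs, some point belongs to only one. Conditioning on the other $\ell$'s shows that their sums are within $m$ with probability at most $(2m+1)/\sqrt L$. There are at most $k^4/8$ choices of two pairs. All three events thus hold with probability at least $1-\delta$.

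Assume that they hold. There are only $L'$ vertices other than probes, so the degrees occurring more than $L'$ times are exactly the probe degrees. Those below $2L/3$ are the numbers $\ell_p$. They are distinct, and we use them to name the points. Exactly one probe degree lies in $[\ell_p+\ell_q,\ \ell_p+\ell_q+m]$. It exceeds $\ell_p+\ell_q$ by the multiplicity of $\{p,q\}$. ∎

**Lemma 2.** *Suppose that $F(a,x)$, with $x\in\mathbb F_2^n$, is a polynomial map of degree at most 3 over $\mathbb F_2$. In polynomial time one can construct a set $W$, a homomorphism $\rho:\mathbb F_2^n\to\mathrm{Sym}(W)$, and a permutation $\tau_a$ of $W$, such that the cycle type of $\tau_a\rho(x)$ and the value $F(a,x)$ determine each other. Only $\tau_a$ depends on $a$, and the value is efficiently computable from the cycle type.*

*Proof.* Each output bit $F_h$ has a formula of logarithmic depth. Barrington's theorem [8] gives a polynomial-length product of elements of $S_5$, each selected by one input bit. The product is the identity if $F_h=0$ and a 5-cycle if $F_h=1$.

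Every element of $S_5$ is a product of at most four transpositions. We can therefore rewrite the product, for $j=0,\dots,T_h-1$, as the successive application of factors
$$\alpha_{h,j}(a)\,\sigma_{h,j}^{\,x_{i(h,j)}},$$
where $\sigma_{h,j}$ is a transposition or the identity and does not depend on $a$. Pad with trivial factors so that the $T_h$ are distinct and $\max T_h<5\min T_h$.

On $W=\{(h,j,v):j\in\mathbb Z_{T_h},\,1\le v\le5\}$ define
$$\rho(x)(h,j,v)=(h,j,\sigma_{h,j}^{x_{i(h,j)}}v),\qquad\tau_a(h,j,v)=(h,j+1,\alpha_{h,j}(a)v).$$
On block $h$, the permutation $\tau_a\rho(x)$ has five cycles of length $T_h$ if $F_h=0$, and one of length $5T_h$ otherwise. All these lengths are distinct. ∎

We next define the graph that selects $x$. Let $0<\eta\le1/4$, and let $\ell$ be the least integer with $2^\ell\ge4n\eta^{-4}$. Put
$$N=\Big\lfloor\frac{(1-\eta)2^\ell}{2n}\Big\rfloor,\qquad c=\frac{2nN}{2^{\ell}},\qquad\mu=\frac{c}{1-c}.$$
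Then $\eta^{-4}\le N\le4\eta^{-4}$, $\ 1-2\eta\le c\le1-\eta$, and $1/(4\eta)\le\mu\le1/\eta$.

The graph $\Gamma$ has $N$ *hubs*, including two terminals $s$ and $t$. Every two hubs are joined by $2n$ internally disjoint paths of length $\ell$, called *strands*. The strands are named $(i,b)$, with index $i\in\{1,\dots,n\}$ and bit $b$. One edge of strand $(i,b)$ has label $be_i\in\mathbb F_2^n$, and its other edges have label $0$.

Let $O$ be a uniformly random set of *open* edges. We call $O$

- *active* if $s$ and $t$ lie in one open component, this component is a tree, and its $s$–$t$ path uses every index;
- *idle* if $s$ and $t$ lie in different open components, at least one of which is a tree;
- *bad* otherwise.

**Lemma 3.** *We have*
$$\Pr(\mathrm{bad})\le\frac{n^2+7}{N},\qquad\frac{\mu-n^2-7}{N}\le\Pr(\mathrm{active})\le\frac\mu N.$$

*Proof.* A strand that is not completely open neither connects hubs nor lies on an open cycle. We may thus work in the multigraph of completely open strands. The expected number of these between two given hubs is $c/N$.

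The expected number of open $s$–$t$ paths with $k$ strands is $(N-2)(N-3)\cdots(N-k)(c/N)^k$. It lies between $(1-k^2/N)c^k/N$ and $c^k/N$. Since $\sum k^2c^k\le2\eta^{-3}\le N$, the expected total lies in $[(\mu-1)/N,\ \mu/N]$.

Call such a path *spoiled* if it misses an index or its component contains a cycle. The expected number missing an index is at most
$$n\sum_{k\ge1}(1-1/n)^k/N\le n^2/N.$$

Suppose that the component of a path with $k$ strands contains a cycle. Then some walk of $j\ge1$ further strands starts on the path, passes through $j-1$ new hubs, and ends at a hub already visited or on the path. To see this, extend the path to a spanning tree and add one more strand. The expected number of paths with such a walk is at most
$$\frac1{N^2}\sum_{k,j\ge1}(k+1)(k+j)c^{k+j}\le\frac1{N^2}\sum_{r\ge1} r^3c^r\le\frac{6\eta^{-4}}{N^2}\le\frac6N.$$
The number of unspoiled paths is 1 if $O$ is active and 0 otherwise. This gives the bounds on $\Pr(\mathrm{active})$.

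If $O$ is bad, either there is a spoiled path, or $s$ and $t$ lie in different components that both contain cycles. In the second case, two disjoint open walks start at $s$ and $t$, each ending at its first repeated hub. The expected number of such pairs is at most $(\sum_jjc^j/N)^2\le1/N$. ∎

### Proof of Theorem 2

**Reduction to degree 3.** We use the randomized encoding of Ishai and Kushilevitz [15]. It converts $F$ in polynomial time into a degree-3 map $\hat F(a,x,x')$ with two properties. For uniform $x'$, the law of $\hat F(a,x,x')$ depends only on $F(a,x)$. Also, $F(a,x)$ is efficiently recoverable from $\hat F(a,x,x')$.

Both $\mathrm{Sim}$ and $\mathrm{Dec}$ can be composed with these operations. So we may assume that $F$ has degree 3 and $n\ge1$ random bits. Take $W,\rho,\tau_a$ from Lemma 2.

**Construction.** Let $J=\lceil\lambda N/\mu\rceil\le8\lambda\eta N$. The set $\Omega$ consists of $J$ disjoint copies of $V(\Gamma)\times W$. We call $\{u\}\times W$ the *fiber* over $u$.

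In each copy, an edge $uv$ with label $z$ gives the switch
$$\big\{\{(u,w),(v,\rho(z)w)\}:w\in W\big\}.$$
It is symmetric in $u$ and $v$ because $\rho(z)^2$ is the identity.

The *terminal set* of a copy consists of all pairs within the fiber over $s$, together with the matching $\{(t,w),(s,\tau_aw)\}$. Let $M_*$ be the union of the $J$ terminal sets. Add $r$ identical switches $M_*$ to the list, where $(r+1)2^{-r}\le\epsilon/4$. Let $G_a$ be the graph of Lemma 1 for this system, with $\delta=\epsilon/4$.

The surviving edge switches define independent sets of open edges $O_1,\dots,O_J$. For active $O$, let $x(O)$ be the sum of the labels on its $s$–$t$ path.

Let $\theta=\Pr(\mathrm{active})$. By Lemma 3,
$$J\Pr(\mathrm{bad})+|J\theta-\lambda|+J\theta^2=O(\lambda n^2\eta).$$
Choose $\eta=\Theta(\epsilon/(\lambda n^2))$ to make this at most $\epsilon/4$. The whole construction has polynomial size. By Le Cam's inequality, the last two terms bound the distance between $\mathrm{Binomial}(J,\theta)$ and $\mathrm{Poisson}(\lambda)$.

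**The selected input is uniform.** For active $O$ and an index $i$, take the first strand of index $i$ on the $s$–$t$ path. Exchange its edge states with those of the parallel strand having the same index and the opposite bit.

This operation preserves activity and the sequence of hubs and indices on the path. It adds $e_i$ to $x(O)$. The $n$ operations are commuting involutions, so they define an action of $\mathbb F_2^n$ on the active sets. Conditional on activity, $x(O)$ is therefore uniform and independent of the orbit of $O$.

It follows that the multiset
$$\mathcal Y'=\{F(a,x(O_j)):O_j\text{ active}\}$$
consists of $\mathrm{Binomial}(J,\theta)$ many independent samples from $Q_a$.

**Decoding.** Suppose that no copy is bad, that at least two switches $M_*$ survive, and that the algorithm of Lemma 1 succeeds. The pairs of $M_*$ then have multiplicity at least 2, and we call them *heavy*. All other pairs have multiplicity 0 or 1, and we call the latter *light*.

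Each nontrivial component of the heavy graph is a clique with pendant edges. It identifies the two terminal fibers of one copy and the matching between them.

In an idle copy, no light path joins these fibers. In an active copy, $(s,w)$ is joined by a light path to exactly one point over $t$, namely $(t,\rho(x(O))w)$. Returning along the heavy matching gives the permutation $\tau_a\rho(x(O))$, up to a renaming of the points. Its cycle type gives $F(a,x(O))$.

The decoder thus outputs $\mathcal Y'$. The failure probabilities and the Poisson approximation total less than $\epsilon$, which proves (2) of the theorem.

**Simulation.** For a permutation $\pi$ of $W$, define a normal form $\Sigma(O,\pi)$ of one copy as follows.

- Open edges in tree components carry the identity matching.
- Other open edges keep their original switches.
- The terminal set uses $\pi$ in place of $\tau_a$.

This definition does not involve $a$.

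Root every tree component, at $s$ if it contains $s$. Rename the fiber over each of its vertices $u$ by $\rho(z_u)$, where $z_u$ is the sum of the labels from the root to $u$. This makes all matchings in tree components the identity and preserves the clique over $s$. We may still rename all fibers of one tree component by a common permutation.

If $O$ is idle, some tree component contains exactly one terminal. A common renaming on it turns the terminal matching into the identity. The copy is then isomorphic to $\Sigma(O,\mathrm{id})$.

If $O$ is active, the terminal matching has become $\tau_a\rho(x(O))$, and a common renaming conjugates it arbitrarily. By Lemma 2 the copy is isomorphic to $\Sigma(O,\pi_y)$. Here $y=F(a,x(O))$, and $\pi_y$ is a fixed permutation of the cycle type corresponding to $y$.

Each strand exchange above is induced by an automorphism of the unlabeled graph $\Gamma$ that fixes all hubs. The open edges it moves lie either in the terminal tree or in path components inside a strand. All of them carry the identity in the normal form. Hence the isomorphism type of $\Sigma(O,\pi_y)$ depends only on $y$ and the orbit of $O$. These two are independent, so drawing a fresh active $O$ independently of $y$ gives the same joint law of $y$ and the type.

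Given a multiset of at most $J$ samples, the simulator now proceeds as follows. (On larger multisets it acts arbitrarily.)

1. It assigns the samples uniformly at random to distinct copies.
2. For a copy with sample $y$, it draws an active $O$ and uses $\Sigma(O,\pi_y)$.
3. For every other copy, it draws a non-active $O$ and uses $\Sigma(O,\mathrm{id})$.
4. It includes the union of the terminal sets $\mathrm{Binomial}(r,1/2)$ times.
5. It draws a subgraph type from the conditional law in Lemma 1(1).

On input $\mathcal Y'$, the result can be coupled to equal $E_{\rm iso}(G_a[S])$ unless some copy is bad. Replacing $\mathcal Y'$ by $\mathcal Y_a$ proves (1) of the theorem.

**The kernel formula.** Listing a multiset in random order does not change $B$, so
$$B(\mathcal Y_a,\mathcal Y_{a'})=\sum_{j\ge0}\frac{e^{-\lambda}\lambda^j}{j!}B(Q_a,Q_{a'})^j=e^{-\lambda(1-B(Q_a,Q_{a'}))}.$$
Since $\|\sqrt P-\sqrt{P'}\|^2\le2d_{\rm TV}(P,P')$, moving both arguments by $\epsilon$ changes $B$ by at most $2\sqrt{2\epsilon}<3\sqrt\epsilon$. Monotonicity under random maps now gives
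$$B(\mathcal Y_a,\mathcal Y_{a'})-3\sqrt\epsilon\le B_{E_{\rm iso}}\le B_E\le B_{E_{\rm deg}}\le B(\mathcal Y_a,\mathcal Y_{a'})+3\sqrt\epsilon ,$$
which is the estimate (2). ∎

### Proof of Theorem 3

**Hardness.** Let $C_0,C_1$ be an instance of statistical difference, at distance $d$. For a bit $a$, let $Q_a$ choose uniform bits $b_1,\dots,b_k$ of parity $a$ and output independent samples from $C_{b_1},\dots,C_{b_k}$. This is a sampler in our sense. By the XOR lemma [13], $d_{\rm TV}(Q_0,Q_1)=d^k$. Hence (1) gives
$$d^{2k}/2\le1-B(Q_0,Q_1)\le d^k.$$

Apply Theorem 2 with $\lambda=\lceil(5/2)^k\rceil$. We obtain
$$B_E(G_0,G_1)\ge1-2(5/6)^k-3\sqrt\epsilon\qquad\text{if }d\le1/3,$$
$$B_E(G_0,G_1)\le e^{-(10/9)^k/2}+3\sqrt\epsilon\qquad\text{if }d\ge2/3.$$
A large constant $k$ and a small constant $\epsilon$ prove part (1).

**Membership.** The degree histogram of $G[S]$ is computable in logarithmic space with read-only access to the random bits.

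For $E_{\rm iso}$, output the adjacency matrix of $G[S]$ with its vertices in uniformly random order, padded to a common length. Given the isomorphism type, the law of this matrix does not depend on $G$, so $B$ is unchanged. Sorting long random keys produces the order in logarithmic space with exponentially small error. It therefore suffices to estimate $B(P,Q)$ for branching-program samplers.

We reduce this to entropy difference, extending the approach used for the Jensen–Shannon divergence in [16]. With $\mathsf H$ the entropy in nats, put
$$I(t)=\mathsf H(tP+(1-t)Q)-t\mathsf H(P)-(1-t)\mathsf H(Q).$$
We claim that
$$1-B(P,Q)=\frac1{4\pi}\int_0^1\frac{I(t)}{(t(1-t))^{3/2}}\,dt.\tag{11}$$

An outcome with probabilities $p,q$, not both zero, contributes a term $\phi(t)$ to $I(t)$. This term vanishes at $0$ and $1$, and
$$\phi''(t)=-\frac{(p-q)^2}{tp+(1-t)q}.$$
The second derivative of $\sqrt{t(1-t)}$ is $-\frac14(t(1-t))^{-3/2}$. Integrate by parts twice. The boundary terms vanish because $\phi=O(t\log(1/t))$ and $\phi'=O(\log(1/t))$ near $0$, and similarly near $1$. We get
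$$\frac14\int_0^1\frac{\phi(t)\,dt}{(t(1-t))^{3/2}}=(p-q)^2\int_0^1\frac{\sqrt{t(1-t)}}{tp+(1-t)q}\,dt=\frac\pi2(\sqrt p-\sqrt q)^2.$$
Summing over outcomes proves (11).

The function $I$ is concave and lies between $0$ and the binary entropy function. Truncating (11) to $[\gamma,1-\gamma]$ thus costs $O(\sqrt\gamma\log(1/\gamma))$, and $I$ is $O(1/\gamma)$-Lipschitz on that interval.

For any $\zeta>0$, a Riemann sum therefore gives $\mathrm{poly}(1/\zeta)$ dyadic points $t_j$ and nonnegative integers $r,r_j\le\mathrm{poly}(1/\zeta)$, independent of $P$ and $Q$, with
$$\Big|1-B(P,Q)-\frac1{r\ln2}\sum_jr_jI(t_j)\Big|\le\zeta.$$
By scaling, we may take $r\ge1/\zeta$ and every $r_jt_j$ to be an integer.

Let $X$ concatenate, for every $j$, $r_j$ independent samples from $t_jP+(1-t_j)Q$. Let $X'$ concatenate, for every $j$, $r_jt_j$ independent samples from $P$ and $r_j(1-t_j)$ from $Q$. Then
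$$\mathsf H(X)-\mathsf H(X')=\sum_jr_jI(t_j).$$
Appending $\lfloor ru\rfloor$ uniform bits to $X'$ gives an instance of entropy difference that compares $1-B$ with $u$, whenever these differ by at least $3\zeta$.

For fixed $\alpha,\beta$, this is a logarithmic-space reduction, which proves membership in SZK$_L$. Querying a grid of thresholds $u$ gives the estimate. ∎

### Proof of Theorem 4

Let $F(y,x)=yx^2\bmod m$, where $x$ has twice as many bits as $m$. Multiplication and division are computable in logarithmic space [17], so $F$ is a sampler of polynomial size.

The law $Q_y$ is negligibly close to uniform on the coset of the squares containing $y$. Thus $B(Q_y,Q_{y'})$ is negligibly close to 1 if the labels agree, and to 0 otherwise. Apply Theorem 2 with $\epsilon=\delta^2/36$ and $\lambda=\lceil\ln(4/\delta)\rceil$. The estimate (2) gives part (1).

For part (2), factor $m$ by Shor's algorithm [18]. Apply $\mathrm{Dec}$ to the degree sequence of a random induced subgraph of $G_y$. With probability greater than $2/3$, the result is nonempty and consists of elements of the coset of $y$. Testing one of them and repeating determines the label with high probability. Output 1 if the labels of the two graphs agree, and 0 otherwise.

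For part (3), note that $-1$ is a nonsquare with Jacobi symbol 1. Anyone who knows $m$ can therefore generate correctly distributed labeled examples $G_{\pm x^2}$. Training a successful classical learner on them and applying it to $G_y$ would contradict the assumption. ∎
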